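# Tight Trade-offs Between the Value and the Price of Learning in Small and Random Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of learning (VoL) and the price of learning (PoL) of a cost game compare the best and worst outcomes of no-regret play with the best and worst Nash equilibria. Monnot and Piliouras conjectured that VoL is at most 3/2 in 2×2 games and asked for the Pareto curve of the two ratios. In random games they observed apparent power laws and an anti-correlation.

We prove the conjecture and determine the curve for 2×2 games. In every larger format we construct games in which both ratios are arbitrarily large. For each such fixed format, with $N$ players and independent uniform costs, the tails of VoL and PoL have orders $s^{-(N+1)}$ and $t^{-N}$, while their joint tail has order $s^{-(N+1)}t^{-(N+2)}$. In uniformly random $n\times n$ games, the tail of VoL has order $s^{-3}$ uniformly in $n\ge3$, whereas PoL tends to 1 in probability.

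**Keywords**

No-regret learning; Coarse correlated equilibria; Price of mediation; Random games

## 1. INTRODUCTION

Agents who minimize regret need not reach a Nash equilibrium. Their average play can approach any coarse correlated equilibrium, and society may be better or worse off as a result. Monnot and Piliouras [9] measure the possible gain by the *value of learning* and the possible loss by the *price of learning*.

Their results bound one ratio at a time. In 2×2 games the supremum of PoL is 2 and that of VoL is at least 3/2, and each ratio is unbounded in 2×3 games. Their simulations suggest more: the histograms resemble power laws, and a sampled game may have a large VoL or a large PoL, but not both. It is natural to ask how much of this can be turned into a theorem.

**Our results.** We begin with 2×2 games, where the trade-off holds game by game. The Pareto curve of (VoL, PoL) consists of two algebraic arcs and runs from $(3/2,4/3)$ to the limit point $(1,2)$. In particular, the lower bound 3/2 of [9] cannot be improved.

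No such curve exists in any larger format. We construct games with a unique Nash equilibrium in which both ratios are as large as desired. The construction is also optimal in a probabilistic sense. For a fixed format with independent uniform costs, it accounts for a constant fraction of the probability that either ratio, or both, is large. This gives the exact tail exponents and shows that

$$\mathbb P(\mathrm{VoL}>1\mid \mathrm{PoL}>t)=\Theta(t^{-2}).$$

Thus, when learning is very risky in such a game, it usually offers no gain at all.

Finally, we let the number of strategies grow in uniformly random $n\times n$ games. The value of learning keeps its cubic tail, with constants independent of $n$. The price of learning disappears, because with high probability some Nash equilibrium is asymptotically as bad as the worst coarse correlated equilibrium.

## 2. RELATED WORK

The ratios of [9] descend from ratios for correlated equilibria. For nonnegative utilities, [1] shows that the mediation value of 2×2 games is 4/3. That bound does not transfer to costs, since the conversion changes ratios. For costs, [4] shows that the price of mediation is 2 in 2×2 games and unbounded in larger ones. These results also concern one ratio at a time. Our 2×2 analysis starts from the known extreme correlated equilibria [5], whose derivation we include.

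In random two-player games, [2] relates equilibria to faces of random polytopes and proves that equilibria of support at most two exist with high probability. We use this geometric viewpoint, and additionally control the cost of the equilibrium. The expected number of equilibria of Gaussian games is computed asymptotically in [8], and typical equilibria are studied by statistical mechanics in [3]. Such expected counts do not imply that a given kind of equilibrium exists with high probability. In [10], best and worst *pure* equilibria are studied in random games with many players.

The change of measure in Lemma 4 is Cramér's classical argument, which was applied to random polytopes in [6].

## 3. PRELIMINARIES

A game has $N\ge2$ players, each with finitely many strategies and at least two. The numbers of strategies form its *format*. Player $i$ pays $c_i(s)\ge0$ at the profile $s$. We call these numbers *entries*, and write $SC(s)=\sum_i c_i(s)$ for the social cost, extended to distributions by expectation.

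*Definition 1.* The *loss* from deviating to strategy $a$ under a distribution $\pi$ is
$$\ell_{i,a}(\pi)=\mathbb E_{s\sim\pi}[c_i(a,s_{-i})-c_i(s)].$$
The distribution is a *coarse correlated equilibrium* (CCE) if all losses are nonnegative. A *Nash equilibrium* (NE) is a CCE that is a product distribution.

*Definition 2.* With equilibria measured by social cost, and $0/0=1$,
$$\mathrm{VoL}=\frac{\text{best NE}}{\text{best CCE}},\qquad \mathrm{PoL}=\frac{\text{worst CCE}}{\text{worst NE}}.$$

Both ratios are invariant under a common rescaling of the entries. The *price of stability* is the cost of the best NE divided by $\min_s SC(s)$, so it is at least VoL.

*Definition 3.* A *random game* has independent entries, uniform on $[0,1]$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. We need the following form of Suen's inequality, from [7].

**THEOREM 1.** *Let finitely many events $E_\alpha$ be the vertices of a graph, such that any two disjoint families with no edge between them are independent. Put $\mu=\sum_\alpha\mathbb P(E_\alpha)$ and $\delta_*=\max_\alpha\sum_{\beta\sim\alpha}\mathbb P(E_\beta)$, and let $\Delta$ be the sum of $\mathbb P(E_\alpha\cap E_\beta)$ over all edges. The probability that no event occurs is at most*
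$$\exp\Big(-\min\Big\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta_*},\frac\mu2\Big\}\Big).$$

## 4. THE PARETO CURVE OF 2×2 GAMES

For $t\ge1$ define
$$a(t)=\min\{2+2t-t^{-2},\ 2+t+t^{-1}\},\qquad b(t)=\max\{2+2t^{-1}-t^2,\ 1+t^{-1}\},$$
$$V(t)=\frac{a(t)}{a(t)-1},\qquad P(t)=1+\frac1{b(t)}.$$
As $t$ grows, $V$ strictly decreases from $3/2$ to 1 and $P$ strictly increases from $4/3$ to 2. Both formulas switch branches at the root of $t^3=t+1$.

**THEOREM 2.** *Every 2×2 game satisfies $\mathrm{VoL}\le V(t)$ and $\mathrm{PoL}\le P(t)$ for some $t\ge1$. Every point $(V(t),P(t))$ is a limit of pairs $(\mathrm{VoL},\mathrm{PoL})$ of 2×2 games. In particular, the supremum of VoL over 2×2 games is $3/2$.*

PROOF. With two strategies, the CCE conditions say that each recommended strategy is a best response conditionally on being recommended [9, Proposition 1].

Suppose that a player has a weakly dominant strategy. In any CCE she then best responds at every profile of the support. Conditioning on her opponent's recommendation gives an NE. Every CCE is thus a mixture of NE, and both ratios equal 1.

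Otherwise there is a fully mixed NE $\sigma$. Write $h=\pi/\sigma$. Each CCE condition compares the two profiles that share a recommendation, and requires $h$ to be at least as large at the one where that recommendation is a best response. If the game has no pure NE, these four inequalities form a cycle, so $\pi=\sigma$ and both ratios again equal 1.

In the remaining case, label the strategies so that $(T,L)$ and $(B,R)$ are strict NE. Let $\sigma$ play $T$ with probability $p$ and $R$ with probability $q$. Write $\bar p=1-p$ and $\bar q=1-q$. For some $g_1,g_2>0$ the game is
$$\begin{array}{c|cc}&L&R\\\hline T&e_1,\ e_2&f_1+\bar qg_1,\ e_2+\bar pg_2\\ B&e_1+qg_1,\ f_2+pg_2&f_1,\ f_2\end{array}$$
The conditions say that both diagonal values of $h$ are at least both off-diagonal values. Decomposing $h$ into its superlevel sets shows that the CCE are the mixtures of five distributions: the three NE, $\sigma$ conditioned on avoiding $(T,R)$, and $\sigma$ conditioned on avoiding $(B,L)$.

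Let $X$ and $Y$ be the costs of the last two. By swapping both players' labels, we may assume $X\le Y$. Exchanging the players, with $T\leftrightarrow R$ and $B\leftrightarrow L$, preserves $X$ and $Y$, so we may also assume $q\le p$.

Let $E,F,G,H,M$ be the social costs of $(T,L),(B,R),(B,L),(T,R),\sigma$. Since $q\le p$,
$$G\ge q(g_1+g_2)=q(G+H-E-F).$$
Using this to bound $H$ in $M=p\bar qE+\bar pqF+\bar p\bar qG+pqH$ gives
$$M\le pE+qF+\bar qG.\tag{1}$$
Multiply (1) by $\bar p$ and substitute each of the two expressions
$$\bar p\bar qG=(1-pq)X-p\bar qE-\bar pqF=M-(p+\bar pq)Y.$$
We obtain
$$(1-pq)X\ge\bar pM+p(p-q)E,\qquad (p+\bar pq)Y\le pM+p\bar pE+\bar pqF.$$
As $E,F,M$ are the costs of the NE,
$$1-\frac1{\mathrm{VoL}}\le\frac{p\bar p}{1-pq}=:\frac1\alpha,\qquad \mathrm{PoL}-1\le\frac{p\bar p}{p+\bar pq}=:\frac1\beta.\tag{2}$$

If $p+q\ge1$, then $\bar p\bar q\le1/4$ and $p\bar q+\bar pq\ge2\bar p\bar q$. From $G\ge0$ we get $Y\le4M/3$ and $X\ge\frac23\min\{E,F\}$, so $t=1$ works.

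If $p+q<1$, then $pq\le p\bar p\le1/4$, so $\alpha\ge3$. When $\beta\ge3$, again $t=1$ works. Otherwise $\beta=b(t)$ for a unique $t>1$. With $r=\bar p/p$, direct substitution gives
$$\beta=1+\frac1r+\frac qp,\qquad \alpha=\psi(r):=r+2+\frac{2-\beta}{r}+\frac1{r^2}.$$
For fixed $\beta$, the derivative $\psi'(r)$ has the sign of $\beta-(2+2/r-r^2)$, which increases with $r$. Hence, subject to $\beta\ge1+1/r$, the function $\psi$ is minimized at the least $r$ satisfying both $\beta\ge1+1/r$ and $\beta\ge2+2/r-r^2$. This point is $t$. Thus $\alpha\ge\psi(t)=a(t)$, which proves the upper bound.

For tightness, fix $0<q\le p<1/2$. Take $(e_1,e_2)=(0,1)$, $(f_1,f_2)=(1,0)$ and $qg_1=(1-p-q)/\bar q$, and let $g_2\to0$. In the limit (1) is an equality and $E=F=M=1$, so both bounds in (2) become equalities. Now let $p\to1/(1+t)$ and $q/p\to b(t)-1-1/t$, a number in $[0,1]$. Then $(\alpha,\beta)\to(a(t),b(t))$. □

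## 5. EXACT TAIL EXPONENTS IN ALL LARGER FORMATS

In this section we fix a format other than 2×2. Constants may depend on it.

### 5.1 An obstruction and a construction

We first show that an isolated cheap profile cannot support a cheap NE unless it is itself an NE. This holds in every finite game.

**LEMMA 1.** *Suppose that player $i$ has a profitable deviation from a profile $o$. Suppose also that $SC(s)\ge\theta$ for all $s\ne o$, and that $c_j(a,o_{-j})\ge\theta$ for all $j\ne i$ and $a\ne o_j$. Then every NE costs at least $\theta/2$.*

PROOF. A cheaper NE gives $o$ probability greater than $1/2$. For $j\ne i$, any strategy other than $o_j$ then costs more than $\theta/2$, so it is not played. Player $i$ therefore faces $o_{-i}$ and does not play $o_i$, a contradiction. □

The construction avoids this obstruction with one additional small entry. Number strategies from 0, let $o=(0,\dots,0)$, and let $o^i$ be $o$ with player $i$ switched to strategy 1. Call the $N+2$ entries
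$$c_1(o),\dots,c_N(o),\quad c_1(o^1),\quad c_2(o^2)$$
*special*, and put $\delta=c_1(o)-c_1(o^1)$ and $\tau=c_2(o^2)-c_2(o)$.

**LEMMA 2.** *After suitably numbering the players, there are $\kappa>0$ and a box of positive volume for the other entries, inside the unit cube, with the following property. If the other entries lie in the box, the special entries lie in $[0,\kappa]$, $\delta\ne0$ and $\tau>0$, then:*

*i) the NE is unique, and costs $SC(o)$ if $\delta<0$ and $\Theta(SC(o)+\tau)$ if $\delta>0$;*

*ii) the best CCE costs $O(SC(o))$ and the worst CCE costs $\Omega(1)$.*

PROOF. We use entries in $[0,10]$ and rescale at the end. Each nonspecial entry may vary by $1/100$ around its stated value, and $\kappa\le1/100$. The format contains 3×2 or 2×2×2, so we begin with these. For each we also give a distribution $\rho$, used in part ii).

*The 3×2 game.* With stars marking special entries, take
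$$\begin{array}{c|cc}&0&1\\\hline0&*,\ *&4,\ *\\1&*,\ 3&5,\ 1\\2&1,\ 1&1,\ 2\end{array}$$
If an NE uses row 2, comparison with row 0 shows that column 1 has probability at least $1/5$. Row 1 is then worse than row 0 and is unused. But column 0 is strictly better against rows 0 and 2, a contradiction. So no NE uses row 2.

Let $\rho$ be uniform on $(1,1)$ and $(2,1)$. At the stated values, its losses $\ell_{1,0},\ell_{1,1},\ell_{2,0}$ are $1,2,1/2$.

*The 2×2×2 game.* Specify the advantages $g_i=c_i(0,s_{-i})-c_i(1,s_{-i})$ as follows, listing the other players in increasing order:
$$\begin{array}{c|cccc}s_{-i}&00&10&01&11\\\hline g_1&\delta&-1&-5&3\\g_2&-\tau&1&-1&-1\\g_3&c_3(o)-1&-1&1&1\end{array}$$
In each pair of entries containing no special entry, let the smaller one be 1.

In an NE, let $x_i$ be the probability that player $i$ plays 1. If $x_3=1$, then $x_2=0$, which forces $x_3=0$. If $0<x_3<1$, then indifference gives $|x_2-1/2|\le1/100$. The expected advantage of player 1 is then negative, so $x_1=0$, which forces $x_2=0$. Both cases are contradictory, so $x_3=0$.

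Let $\rho$ give probabilities $1/4,1/2,1/4$ to the profiles $111,110,010$. At the stated values, its losses $\ell_{1,0},\ell_{1,1},\ell_{2,0},\ell_{3,0}$ are $1/4,\ 1/4,\ (1-\tau)/4,\ 1/4$.

*Other formats.* Embed one of these games, with any additional players at strategy 0. Every strategy outside the embedded game costs its owner 9, and all remaining unspecified nonspecial entries are 1. The additional strategies are strictly dominated, so the NE are unchanged.

*Proof of i).* Every NE is confined to the 2×2 subgame in which players 1 and 2 use strategies 0 and 1 and the others use 0. If $\delta<0$, its only NE is $o$. If $\delta>0$, best responses in it cycle. Its only NE then has $x_1=\Theta(\tau)$ and $x_2=\Theta(\delta)$. The cost estimate follows because $\delta\le SC(o)$ and $c_2(o^1)=\Theta(1)$.

*Proof of ii).* Consider $\pi=(1-\lambda)o+\lambda\rho$. The losses listed above stay bounded away from zero throughout the box. Deviations to strategy 0 therefore have nonnegative loss under both $o$ and $\rho$. So does the deviation of player 2 to strategy 1, whose losses are $\tau$ and 0.

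The deviation of player 1 to strategy 1 has loss at least $c\lambda-SC(o)$ under $\pi$. Every other deviation has loss at least $1/2$ under $o$. Hence $\pi$ is a CCE whenever $C\cdot SC(o)\le\lambda\le\lambda_0$, for a constant $\lambda_0>0$. This interval is nonempty if $\kappa$ is small, and its endpoints give the two required CCE. □

### 5.2 The tails

**THEOREM 3.** *In a random $N$-player game of a fixed format other than 2×2, for all $s,t\ge1$,*
$$\mathbb P(\mathrm{VoL}>s)=\Theta\big(s^{-(N+1)}\big),\qquad \mathbb P(\mathrm{PoL}>t)=\Theta\big(t^{-N}\big),$$
$$\mathbb P(\mathrm{VoL}>s,\ \mathrm{PoL}>t)=\Theta\big(s^{-(N+1)}t^{-(N+2)}\big).$$
*The lower bounds hold even if the NE is required to be unique. In particular, the two ratios are simultaneously unbounded.*

PROOF. For the upper bounds, let $o$ be a profile of least social cost.

If $\mathrm{PoL}>t$, every NE costs less than $N/t$. Hence the $N$ entries at $o$ are below $N/t$.

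If $\mathrm{VoL}>s$, then $SC(o)<N/s$ and $o$ is not an NE. The entries at $o$, together with the cost of a profitable deviation, are $N+1$ distinct entries no larger than $SC(o)$.

If both events occur, these $N+1$ entries are below $N/(st)$. Moreover, some further entry is below $2N/t$. Otherwise Lemma 1 would show that every NE costs at least $N/t$.

A union bound over the positions of the entries gives all three upper bounds.

For the lower bounds, place the nonspecial entries in the box of Lemma 2. This has constant probability. Let $\eta>0$ be a sufficiently small constant.

Require first that all $c_i(o)\le\eta/t$ and that the other two special entries lie in $[\kappa/2,\kappa]$. This has probability $\Theta(t^{-N})$. Here $\delta<0<\tau$, so Lemma 2 gives $\mathrm{PoL}\ge ct/\eta>t$.

Next put $\varepsilon=\eta/t$. Require that $c_2(o^2)\in[2\varepsilon,3\varepsilon]$, that the other special entries be at most $\eta\varepsilon/s$, and that $\delta>0$. This has probability $\Theta(t^{-1}(st)^{-(N+1)})$. The NE costs $\Theta(\varepsilon)$, the best CCE costs $O(\eta\varepsilon/s)$ and the worst costs $\Omega(1)$, with constants independent of $\eta$. Thus $\mathrm{VoL}>s$ and $\mathrm{PoL}>t$. Taking $t=1$ gives the remaining lower bound. □

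## 6. RANDOM GAMES WITH MANY STRATEGIES

Let $A$ and $B$ be the cost matrices of the row and column player in a random $n\times n$ game. "With high probability" refers to $n\to\infty$.

### 6.1 The value of learning persists

The optimum now has cost of order $1/n$, so we need NE of comparable cost.

**LEMMA 3.** *Let $n$ be sufficiently large, and let $L\ge1$ be an integer with $2^{L+2}\le n^{1/100}$. Fix a row $i_0$ and a column $j_0$. There is an event of probability at least $1-e^{-cL^2}$, independent of column $j_0$ of $A$ and row $i_0$ of $B$, on which some NE costs at most $48\cdot2^L/n$. The constant $c$ is absolute.*

PROOF. Choose distinct rows $i,r\ne i_0$, distinct columns $j,k\ne j_0$, and scales $a,b\in\{2^3,\dots,2^{L+2}\}$. Associate with this choice the event that both of the following hold.

- Plot each row $l$ at $(nA_{lj}/a,\ aA_{lk})$. Row $i$ lies in $[2,3]\times[0,1]$, row $r$ lies in $[0,1]\times[2,3]$, and no other row lies in $[0,6]^2$.
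- Plot each column $l$ at $(nB_{il}/b,\ bB_{rl})$. Column $j$ lies in $[2,3]\times[0,1]$, column $k$ lies in $[0,1]\times[2,3]$, and no other column lies in $[0,6]^2$.

The line through the points of rows $i$ and $r$ has slope in $[-3,-1/3]$ and both intercepts at most 6. All other rows lie above it. Hence some mixture of $j$ and $k$ makes both $i$ and $r$ best responses, at cost at most $6a/n$. The same holds for the columns. The event therefore yields an NE of cost at most $6(a+b)/n\le48\cdot2^L/n$.

Each event has probability $n^{-4}(1-36/n)^{2n-4}$. It depends only on columns $j,k$ of $A$ and rows $i,r$ of $B$. Join two events if they share a row or column index. In Theorem 1 we then have $\mu=\Theta(L^2)$ and $\delta_*=O(L^2/n)$. To bound $\Delta$, mark the second event of a pair by primes.

Suppose that $(i,j)\ne(i',j')$. The first event forces $A_{ij},B_{ij},A_{rj},B_{ik}\le3n^{-0.99}$, and similarly for the second. View the distinct entries among these as edges between their row and column indices. The resulting multigraph is connected and has two different pairs of parallel edges. If it has $v$ vertices and $e\le8$ edges, then $e\ge v+1$. There are boundedly many such patterns, and each contributes $O(L^4n^{v-0.99e})=O(L^4n^{-0.92})=o(1)$.

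Suppose that $(i,j)=(i',j')$. The intervals $[2a,3a]$ are disjoint for different scales, so both events can occur only if $a=a'$ and $b=b'$. Ignore the emptiness requirements and multiply the lengths of the prescribed intervals. For fixed $a,b$, this gives:

| Case | Pairs, at most | Joint probability, at most |
|---|---|---|
| $r\ne r'$, $k\ne k'$ | $n^6$ | $n^{-6}/(ab)$ |
| $r=r'$, $k\ne k'$ | $n^5$ | $n^{-5}/a^2$ |
| $r\ne r'$, $k=k'$ | $n^5$ | $n^{-5}/b^2$ |

Summing over the scales gives $\Delta=O(L)$. Theorem 1 completes the proof. □

**THEOREM 4.** *There are absolute constants $c,C>0$ such that a random $n\times n$ game satisfies, for all $n\ge3$ and $s\ge1$,*
$$cs^{-3}\le\mathbb P(\mathrm{VoL}>s)\le Cs^{-3}.$$

PROOF. Theorem 3 covers any bounded range of $n$, so let $n$ be large.

*Upper bound.* Suppose that $\mathrm{VoL}>s$ and the best NE costs at most $K/n$. The optimal profile $(i_0,j_0)$ is not an NE. Thus $A_{i_0j_0}$, $B_{i_0j_0}$ and a third entry, in column $j_0$ of $A$ or row $i_0$ of $B$, are all at most $K/(sn)$. There are at most $2n^3$ such triples.

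For $K=96$ this has probability at most $2(96/s)^3$. Otherwise $n$ times the best NE cost lies in $(48\cdot2^h,96\cdot2^h]$ for an integer $1\le h\le\log_2n$. The event of Lemma 3 must then fail for
$$L=\min\{h,\lfloor(\log_2n)/100\rfloor-2\}\ge h/200.$$
That event is independent of the triple. Therefore
$$\mathbb P(\mathrm{VoL}>s)\le2\sum_{h\ge0}(96\cdot2^h/s)^3e^{-ch^2}\le Cs^{-3}.$$

*Lower bound.* Put $\varepsilon=1/(400s)$. Fix rows $i\ne r$ and a column $j$, and condition on
$$A_{rj}<A_{ij}\le\varepsilon/n,\qquad B_{ij}\le\varepsilon/n.$$
This event has probability $(\varepsilon/n)^3/2$. Consider two further properties.

(a) Every other profile has social cost at least $0.1/n$. Every other entry in column $j$ of $A$ and row $i$ of $B$ is also at least $0.1/n$.

(b) There is a pure NE $(i',j')$ with $i'\notin\{i,r\}$, $j'\ne j$ and $A_{rj'}\ge A_{i'j'}+1/4$.

By a union bound, (a) fails with probability at most $0.005+0.2+o(1)$. Each candidate in (b) succeeds with probability
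$$\frac1n\int_0^{3/4}\Big(\frac34-x\Big)(1-x)^{n-2}\,dx\sim\frac3{4n^2}.$$
Two candidates are almost surely incompatible if they share a row or column, and are independent otherwise. By Bonferroni's inequality, (b) has probability at least $3/4-9/32-o(1)$. Hence (a) and (b) hold together with conditional probability at least $1/4$.

In that case every NE costs at least $0.05/n$, by Lemma 1. Give weight $4\varepsilon/n$ to $(i',j')$ and the remaining weight to $(i,j)$. The only profitable deviation at either profile is to row $r$ at $(i,j)$, and its expected gain is offset at $(i',j')$. This is therefore a CCE, of cost at most $10\varepsilon/n$. Hence $\mathrm{VoL}\ge2s$.

By (a), the resulting events for different triples $(i,r,j)$ are disjoint. Their total probability is at least $n^2(n-1)(\varepsilon/n)^3/8\ge cs^{-3}$. □

The upper-bound arguments use only that the price of stability exceeds $s$. Theorem 4 therefore holds for the price of stability as well.

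### 6.2 The price of learning vanishes

We now construct an NE in which each player pays almost $1/2$. The first step is to find sets of about $\log n$ rows that are simultaneously expensive best responses.

Let $\Lambda(u)=\log\int_0^1e^{-ux}dx$. The tilted density $e^{-ux-\Lambda(u)}$ on $[0,1]$ has mean $m(u)=-\Lambda'(u)$, which is smooth and strictly decreasing, with $m(0)=1/2$. Its relative entropy with respect to the uniform law is
$$J(m(u))=-um(u)-\Lambda(u).$$
This defines a smooth function $J$ on $(0,1)$, with $J'(m(u))=-u$.

Fix $u>0$. Constants below may depend on $u$. Let $\lambda\in\mathbb R^d$ have half of its coordinates equal to $u$ and half equal to $2u$, and put $z_j=m(\lambda_j)$. Choose the even integer $d=\Theta(\log n)$ so that
$$\sum_jJ(z_j)=-\langle\lambda,z\rangle-\sum_j\Lambda(\lambda_j)=\log n+O(1).\tag{3}$$
Put $y^0=\lambda/\|\lambda\|_1$ and $v=\langle z,y^0\rangle\ge m(2u)$.

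**LEMMA 4.** *Let $a_1,\dots,a_n$ be independent and uniform on $[0,1]^d$, and let $\phi(y)=\min_r\langle a_r,y\rangle$. If $y^*$ maximizes $\phi(y)-\langle z,y\rangle$ over the probability simplex, then $\|y^*-y^0\|_1\to0$ and $\phi(y^*)\to v$ in probability.*

PROOF. Fix a small $h>0$. By the exponential Markov inequality and (3),
$$\mathbb P(\langle a_r,y^0\rangle\le v-h^2)\le Cn^{-1}e^{-h^2\|\lambda\|_1}=o(1/n).$$
Thus the maximum is at least $-h^2$ with high probability.

For an upper bound, fix $y$ in the simplex. Let $\sigma$ be the sign vector of $y-y^0$, and put $w=\langle\sigma,y^0\rangle\mathbf1-\sigma$. Then
$$\|w\|_\infty\le2,\qquad\langle w,\lambda\rangle=0,\qquad\langle w,y\rangle=-\|y-y^0\|_1.$$
Put $z'=z+hw+Kh^2\mathbf1$. For a large constant $K$, all sufficiently small $h\le1/K$ and large $n$, Taylor's formula gives
$$\sum_jJ(z'_j)\le\sum_jJ(z_j)-Kh^2\|\lambda\|_1+Ch^2d\le\log n-h^2d,$$
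where $C$ does not depend on $K$.

Let $Q$ be the product of the tilted laws with means $z'_j$, and let
$$H=\{a\in[0,1]^d:\langle a,y\rangle\le\langle z',y\rangle+h^2\}.$$
Markov's inequality gives $Q(H)\ge h^2/2$. Under $Q$, the logarithm of its density has mean $\sum_jJ(z'_j)$ and variance $O(d)$. By Chebyshev's inequality, the density is at most $ne^{-h^2d/2}$ outside a set of $Q$-measure $o(1)$. So $H$ has volume at least $h^2e^{h^2d/2}/(4n)\ge n^{-1+c}$, where $c>0$ depends on $h$ but not on $y$. The probability that $H$ contains no $a_r$ is at most $\exp(-n^c)$.

Apply this at each point of an $h^2$-net of the simplex in the $\ell_1$ norm, of size at most $(3/h^2)^d=n^{O(1)}$. The function $\phi(y)-\langle z,y\rangle$ is 1-Lipschitz. Hence, with high probability, for all $y$,
$$\phi(y)-\langle z,y\rangle\le-h\|y-y^0\|_1+(K+3)h^2.$$
It follows that $\|y^*-y^0\|_1\le(K+4)h$ and $|\phi(y^*)-v|=O(h)$. As $h$ is arbitrarily small, the lemma follows. □

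**THEOREM 5.** *In a random $n\times n$ game, the social costs of the worst NE and of the worst CCE both tend to 1 in probability. Hence $\mathrm{PoL}\to1$ in probability.*

PROOF. By Hoeffding's inequality, all column averages of $A$ and all row averages of $B$ are $1/2+o(1)$ with high probability. Deviating to a uniformly random strategy then shows that every CCE costs at most $1+o(1)$. Since $v\to1/2$ as $u\to0$, it suffices to find, with high probability, an NE of cost at least $2v-o(1)$.

*Good sets of rows.* In Lemma 4, take $y^*$ from an optimal vertex of the linear program
$$\max\xi\quad\text{subject to}\quad \xi\le\langle a_r-z,y\rangle\ \text{for all }r,\quad y\ge0,\quad\textstyle\sum_jy_j=1.$$
At least $d$ inequalities are tight at a vertex. So if $y^*$ has $k$ positive coordinates, at least $k$ rows attain $\phi(y^*)$.

There is a deterministic sequence $\varepsilon_n\to0$ that bounds both errors in Lemma 4 with high probability. Every coordinate of $y^0$ is at least $2/(3d)$, so $y^*$ then has $o(d)$ zero coordinates. This leaves $e^{o(d)}=n^{o(1)}$ possible supports. One deterministic support $D$, of size $k=d-o(d)$, therefore occurs together with these error bounds with probability at least $n^{-o(1)}$. Let $\lambda_D$ be the restriction of $\lambda$ to $D$.

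Call a set of $k$ rows of an $n\times k$ matrix *good* if both of the following hold.

- Some mixture of the columns makes all these rows best responses, at cost at least $v-\varepsilon_n$.
- Each of these rows $a$ satisfies
$$\langle a,\lambda_D\rangle\le\langle\lambda,z\rangle+2\varepsilon_n\|\lambda\|_1.\tag{4}$$

Rows attaining $\phi(y^*)$ satisfy (4) under the error bounds, because $\langle a_r,y^0\rangle\le\phi(y^*)+\varepsilon_n$. So a uniform $n\times k$ matrix has a good set with probability $\theta\ge n^{-o(1)}$.

Given a set $T$ of $k$ columns, a *draw from $T$* orders these columns uniformly at random and returns a uniformly chosen good set of the resulting submatrix of $A$, if there is one.

*Two draws rarely intersect.* Make two draws, independently given $A$, from any sets $T$ and $T'$, possibly equal. Their orderings place the coordinates of $\lambda_D$ on $T$ and $T'$, giving vectors $\nu,\nu'\in\{0,u,2u\}^n$.

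The vector $\nu'$ is uniform among $2^{d-o(d)}$ possibilities. At most $\sum_{i\le d/4}\binom di\le2^{0.82d}$ of them are within Hamming distance $d/4$ of $\nu$. Thus, except with probability $n^{-c}$, the vectors differ in more than $d/4$ coordinates.

Fix two such orderings, which are independent of $A$. Strict convexity of $\Lambda$ and $\Lambda(0)=0$ give
$$\sum_{j\le n}\Lambda\Big(\frac{\nu_j+\nu'_j}2\Big)\le\sum_{j\le d}\Lambda(\lambda_j)-cd+o(d).$$
By (4), a row $a$ of $A$ returned by both draws satisfies $\langle a,(\nu+\nu')/2\rangle\le\langle\lambda,z\rangle+o(d)$. By the exponential Markov inequality and (3), a given row does so with probability at most $n^{-1}e^{-cd+o(d)}$. Summing over the rows, the draws return intersecting sets with probability at most $n^{-c}$, for some $c>0$.

*A second moment argument.* Let $W(S\mid T)$ be the probability, given $A$, that a draw from $T$ returns $S$. Define $W'(T\mid S)$ in the same way from the transpose of $B$, and put
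$$Z=\sum_{|S|=|T|=k}W(S\mid T)\,W'(T\mid S).$$
If a term is positive, some mixture on $T$ makes all of $S$ best responses, and some mixture on $S$ makes all of $T$ best responses. These mixtures form an NE of cost at least $2(v-\varepsilon_n)$.

By symmetry, $\mathbb EW(S\mid T)=\theta/\binom nk$. Since $A$ and $B$ are independent, $\mathbb EZ=\theta^2$.

Let $M_l$ be the number of ordered pairs of $k$-sets with intersection size $l$. For $|T\cap T'|=i$, let $R_{il}$ be the probability that the two draws both succeed and return sets with intersection size $l$. Symmetry gives
$$\mathbb E[W(S\mid T)W(S'\mid T')]=R_{il}/M_l\quad\text{when }|S\cap S'|=l.$$
The corresponding expectation for $W'$ is $R_{li}/M_i$. Hence
$$\mathbb EZ^2=\sum_{i,l=0}^kR_{il}R_{li}.$$
Draws from disjoint sets of columns are independent, so $R_{00}\le\theta^2$. Every other term has a factor at most $n^{-c}$. Since $\theta\ge n^{-o(1)}$,
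$$\mathbb EZ^2\le\theta^4+(k+1)^2n^{-c}=(1+o(1))(\mathbb EZ)^2.$$
The Cauchy–Schwarz inequality now gives $\mathbb P(Z>0)\to1$. □

## 7. CONCLUSION

The trade-off between the value and the price of learning holds game by game in the 2×2 format, where we found its exact curve. In every larger format the two ratios can be large together. With uniform costs in such a fixed format, however, the event $\{\mathrm{VoL}>s,\ \mathrm{PoL}>t\}$ is rarer than independence would predict by a factor of order $t^2$. In large uniformly random square games, only the value of learning survives.

We have not optimized the constants in the tail bounds, so they give exponents rather than numerical predictions for the histograms of [9]. The limiting distribution of VoL as $n$ grows, and the rate at which PoL approaches 1, remain open.
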